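\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{noitemsep}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\N}{\mathcal{N}}

\title{A short proof that alternating minimization computes the\\
doubly minimized Petz R\'enyi mutual information for $\alpha\geq\frac12$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The doubly minimized Petz R\'enyi mutual information of a finite-dimensional state $\rho_{AB}$ is its smallest Petz divergence of order $\alpha$ from a product state. Burri showed that alternating minimization computes this quantity, with error $\mathcal{O}(|1-\frac1\alpha|^{2n})$ after $n$ iterations for $\alpha\in(1,2]$ and, by a separate and longer argument, with error $\mathcal{O}(1/n)$ for $\alpha\in(\frac12,1)$. We derive both results from one inequality, which follows in a few lines from the operator monotonicity of fractional powers. Joint convexity, Fr\'echet derivatives and uniqueness of the minimizer are not used. For every initial state whose support contains that of $\rho_A$, the argument gives the linear rate for all $\alpha\in(\frac12,1)\cup(1,\infty)$ and the rate $\mathcal{O}(1/n)$ for $\alpha=\frac12$. We also recover Burri's explicit error bounds. One of them requires a modified constant if the initial state does not commute with the support projection of $\rho_A$, as we show by an example.
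\end{abstract}

\section{Introduction}

The mutual information of a bipartite quantum state is its relative entropy from the nearest product state. Replacing the relative entropy by the Petz divergence $D_\alpha$ gives the \emph{doubly minimized Petz R\'enyi mutual information} (PRMI),
\begin{equation}\label{eq:prmi}
I\coloneqq I_\alpha^{\downarrow\downarrow}(A:B)_\rho\coloneqq\inf_{\sigma_A,\tau_B}D_\alpha(\rho_{AB}\|\sigma_A\otimes\tau_B).
\end{equation}
For $\alpha\in(\frac12,1)$, it determines an error exponent in quantum state discrimination~\cite{burri2024}. Its classical counterpart comes from~\cite{tomamichel2018,lapidoth2019}. No general formula for $I$ is known when $\alpha\neq1$, but the minimization over either state alone has an explicit solution~\cite{gupta2014,hayashi2016}. One can therefore minimize over $\sigma_A$ and $\tau_B$ in turn. Throughout, the dimensions are finite and the support of the initial state $\sigma_A^{(0)}$ contains that of $\rho_A$. We write $x_n$ for the objective value after $n$ iterations, and $\gamma\coloneqq|1-\frac1\alpha|$.

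For probability distributions and $\alpha>\frac12$, convergence of this method was shown by Kamatsuka, Kazama and Yoshida~\cite{kamatsuka2024}. Tsai, Wang, Cheng and Li~\cite{tsai2024} then obtained the rate $\gamma^{2n}$ in Hilbert's projective metric. Quantum states were treated by Burri~\cite{burri2025}, whose paper has two main results. For $\alpha\in(1,2]$, each step contracts Hilbert's projective metric, and $x_n-I=\mathcal{O}(\gamma^{2n})$ \cite[Theorem~1, Corollaries~2 and~3]{burri2025}. For $\alpha\in(\frac12,1)$, \cite[Theorem~4]{burri2025} states that
\begin{align}
x_n-I&\leq c_0\sqrt{x_{n-1}-x_n},\label{eq:burri1}\\
x_n-I&\leq\max\left(\tfrac32c_0^2,2x_0\right)/n\label{eq:burri2}
\end{align}
for $n\geq1$, with an explicit constant $c_0$. The proof of this rate combines the joint concavity of the trace functional and the uniqueness and support of the minimizer, all taken from~\cite{burri2024}, with a norm bound for Fr\'echet derivatives of matrix powers, Carlen's R\'enyi Pinsker inequality~\cite{carlen2017}, spectral bounds for the iterates, and a lemma on quadratic recursions. Linear convergence outside $(1,2]$ is left open there.

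Our proof compares an iterate $\sigma$ with a minimizer $\hat\sigma$ in the operator order, from one side only. Let $\alpha\in[\frac12,1)$ and suppose that $\hat\sigma^{\alpha}\leq e^{\alpha u}\sigma^{\alpha}$. Raise this inequality to the power $\gamma\leq1$ and apply the positive map $X\mapsto\tr_A[\rho_{AB}^\alpha X]$. The result is an inequality of the same form for the next iterate, in which $u$ has become $\gamma(u-g)$, where $g$ is the current error of the objective value. These exponents cannot become negative, because states have unit trace. Since the errors do not increase, it follows that
\begin{equation}\label{eq:intro}
x_n-I\leq\frac{\log(1/\lambda)}{1+\gamma^{-1}+\dots+\gamma^{-2n}},
\end{equation}
where $\lambda$ is the smallest nonzero eigenvalue of $\sigma_A^{(0)}$ (Theorem~\ref{thm:below}). This gives the rates $1/n$ and $\gamma^{2n}$ at once, and it uses none of the tools listed above. For $\alpha>1$, the same computation holds with one order reversal (Lemma~\ref{lem:key}). It yields the first main result of~\cite{burri2025} and an extension to all $\alpha>1$ (Theorem~\ref{thm:above}).

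We also derive the explicit bounds~\eqref{eq:burri1} and~\eqref{eq:burri2} (Theorem~\ref{thm:explicit}). We prove~\eqref{eq:burri2} exactly as stated. We prove~\eqref{eq:burri1}, with $c_0/(2\sqrt5)$ in place of $c_0$, whenever $\sigma_A^{(0)}$ commutes with the support projection of $\rho_A$. For the remaining initial states, \eqref{eq:burri1} can fail as printed, and we prove it with a modified constant (Remark~\ref{rem:correction}).

Several ideas come from earlier work. The closest is that of Chu, Tseng and Li~\cite{chu2025} on the Petz--Augustin mean. They obtain a contraction in Thompson's metric for all $\alpha\in(\frac12,1)\cup(1,\infty)$ by measuring distances between powers of states, and we borrow this change of variables. For $\alpha<1$, alternating minimization is a matrix version of Boyd's power method~\cite{boyd1974}, which has been studied by contraction arguments for non-negative matrices~\cite{gautier2021} and for completely positive maps~\cite{shahverdi2022}. These contraction arguments use symmetric distances, which are finite only between operators of equal support. Our simplification is to use a one-sided distance and to keep the normalization factor, which is exactly the objective value up to exponentiation. The resulting telescoping sum follows the pattern of Arimoto~\cite{arimoto1972} and of Csisz\'ar and Tusn\'ady~\cite{csiszar1984}. Bounds of a similar shape for multiplicative iterations on the probability simplex were recently obtained through mirror descent by Chu and Li~\cite{chu2026}.

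\paragraph*{Outline.} Section~\ref{sec:prelim} collects notation and standard facts. Section~\ref{sec:main} states the comparison inequality and its consequences for $\alpha>1$ (\ref{ssec:above}) and $\alpha<1$ (\ref{ssec:below}). Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We fix a state $\rho_{AB}$ on a finite-dimensional complex Hilbert space $A\otimes B$ and an order $\alpha\in[\frac12,1)\cup(1,\infty)$, so that $\gamma\in(0,1]$. (For $\alpha=1$, one iteration reaches the minimizer $(\rho_A,\rho_B)$.) Logarithms are natural, and identity factors in tensor products are suppressed.

Powers of an operator $X\geq0$ are taken on its support, so $X^0$ is the support projection. We set $P\coloneqq\rho_A^0$. The smallest nonzero eigenvalue of $X$ is $\lambda(X)$. We write $X\ll Y$ if the support of $X$ lies in that of $Y$, and $X\sim Y$ if the supports agree. The Hilbert--Schmidt norm is $\|\cdot\|_2$.

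We use two textbook facts about the operator order~\cite{bhatia1997}. If $0\leq X\leq Y$, then $X^r\leq Y^r$ for all $r\in(0,1]$ (the L\"owner--Heinz inequality). If in addition $X\sim Y$, then $Y^{-1}\leq X^{-1}$.

\subsection{Petz divergence}

The Petz divergence of two states is
\begin{equation}
D_\alpha(\omega\|\tau)\coloneqq\frac1{\alpha-1}\log\tr[\omega^\alpha\tau^{1-\alpha}],
\end{equation}
with the value $\infty$ if the trace vanishes, or if $\alpha>1$ and $\omega\not\ll\tau$. It is non-negative, it vanishes exactly when $\omega=\tau$, and it is lower semicontinuous in $\tau$.

Let $\Phi(X)\coloneqq\tr_A[\rho_{AB}^\alpha X]$ for operators $X$ on $A$. This linear map preserves the operator order. Moreover, $\Phi(X)=\Phi(PXP)$ and $\Phi(P)=\tr_A[\rho_{AB}^\alpha]\sim\rho_B$.

Call a state $\sigma$ on $A$ \emph{admissible} if $\sigma\rho_A\neq0$ in the case $\alpha<1$, and if $\rho_A\ll\sigma$ in the case $\alpha>1$. For all other $\sigma$, the objective function in~\eqref{eq:prmi} is infinite. For admissible $\sigma$, the operator $\Phi(\sigma^{1-\alpha})$ is nonzero, so there are a unique state $\N(\sigma)$ on $B$ and a unique real number $F(\sigma)$ with
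\begin{equation}\label{eq:NF}
\Phi(\sigma^{1-\alpha})=e^{(\alpha-1)F(\sigma)}\,\N(\sigma)^\alpha.
\end{equation}
We always have $\N(\sigma)\ll\rho_B$. If $\rho_A\ll\sigma$, then $\sigma^{1-\alpha}$ dominates a positive multiple of $P$, so $\N(\sigma)\sim\rho_B$. Multiplying~\eqref{eq:NF} by $\tau^{1-\alpha}$ and taking the trace gives the quantum Sibson identity~\cite{hayashi2016},
\begin{equation}\label{eq:sibson}
D_\alpha(\rho_{AB}\|\sigma\otimes\tau)=F(\sigma)+D_\alpha(\N(\sigma)\|\tau).
\end{equation}
Hence $\N(\sigma)$ is the unique optimal $\tau$ for the given $\sigma$, and the optimal value is $F(\sigma)\geq I\geq0$. We use the same symbols $\N$ and $F$ for states on $B$, with the roles of the two systems exchanged.

By compactness, the infimum in~\eqref{eq:prmi} is attained. We fix an arbitrary minimizer $(\hat\sigma,\hat\tau)$. By~\eqref{eq:sibson},
\begin{equation}\label{eq:fixed}
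\N(\hat\sigma)=\hat\tau,\qquad\N(\hat\tau)=\hat\sigma,\qquad F(\hat\sigma)=F(\hat\tau)=I.
\end{equation}
In particular, $\hat\sigma\ll\rho_A$ and $\hat\tau\ll\rho_B$. For $\alpha>1$, admissibility then gives $\hat\sigma\sim\rho_A$ and $\hat\tau\sim\rho_B$.

\subsection{Hilbert's projective metric and a one-sided version}\label{ssec:delta}

For nonzero $X,Y\geq0$ with $X\ll Y$, let $M(X/Y)$ be the least $\beta$ such that $X\leq\beta Y$. For $X\sim Y$, Hilbert's projective metric is $d_H(X,Y)\coloneqq\log(M(X/Y)M(Y/X))$. It does not change if an argument is rescaled, or if both arguments are inverted.

For $t>0$ and states $\sigma'\ll\sigma$, we define
\begin{equation}
\Delta_t(\sigma'\|\sigma)\coloneqq\min\{c\in\mathbb{R}:(\sigma')^t\leq e^{tc}\sigma^t\}.
\end{equation}
For $t=1$, this is the max-relative entropy~\cite{datta2009}. For $\sigma\sim\sigma'$, we set
\begin{equation}
d_t(\sigma,\sigma')\coloneqq\Delta_t(\sigma'\|\sigma)+\Delta_t(\sigma\|\sigma')=\tfrac1t\,d_H(\sigma^t,(\sigma')^t),
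\end{equation}
so that $d_1=d_H$. We need four properties.
\begin{enumerate}[label=(P\arabic*)]
\item\label{p:pos} $\Delta_t(\sigma'\|\sigma)\geq0$, with equality only if $\sigma'=\sigma$. Indeed, if $(\sigma')^t\leq e^{tc}\sigma^t$, then the ordered eigenvalues satisfy $p_i'\leq e^cp_i$ by the min-max principle, and summing gives $c\geq0$. If $c=0$, the spectra agree, so $\sigma^t-(\sigma')^t\geq0$ has trace zero.
\item\label{p:up} $\Delta_t(\sigma'\|\sigma)\leq\log(1/\lambda(\sigma))$, because $(\sigma')^t\leq\sigma^0\leq\lambda(\sigma)^{-t}\sigma^t$.
\item\label{p:mono} $\Delta_t$ is non-decreasing in $t$, by the L\"owner--Heinz inequality.
\item\label{p:tri} $\Delta_t(\sigma''\|\sigma)\leq\Delta_t(\sigma''\|\sigma')+\Delta_t(\sigma'\|\sigma)$, by transitivity of the operator order.
\end{enumerate}

\section{Main results}\label{sec:main}

\emph{Problem formulation.} We want to bound $x_n-I$ for the following iteration, which is that of~\cite[Definition~1]{burri2025}.

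\begin{defn}[Alternating minimization]\label{def:am}
Given a state $\sigma_A^{(0)}$ with $\rho_A\ll\sigma_A^{(0)}$, set for $n\geq0$
\begin{equation}
\tau_B^{(n)}\coloneqq\N(\sigma_A^{(n)}),\qquad
\sigma_A^{(n+1)}\coloneqq\N(\tau_B^{(n)}),\qquad
x_n\coloneqq D_\alpha(\rho_{AB}\|\sigma_A^{(n)}\otimes\tau_B^{(n)}).
\end{equation}
We merge the states into one sequence, $\omega_{2n}\coloneqq\sigma_A^{(n)}$ and $\omega_{2n+1}\coloneqq\tau_B^{(n)}$, and set $g_k\coloneqq F(\omega_k)-I$.
\end{defn}

\begin{rem}[Monotonicity of the error]
We have $g_k\geq0$ and $g_{2n}=x_n-I$. Evaluating the objective function at the pair $\omega_k,\omega_{k+1}$ by~\eqref{eq:sibson}, once from each side, gives
\begin{equation}\label{eq:descent}
g_k-g_{k+1}=D_\alpha(\omega_{k+2}\|\omega_k)\geq0.
\end{equation}
\end{rem}

All our results rest on the next lemma, which is proved in Appendix~\ref{app:key}.

\begin{lem}[Comparison inequality]\label{lem:key}
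Let $|1-\alpha|\leq t\leq\alpha$, and let $\sigma,\sigma'$ be admissible states on the same system.
\begin{enumerate}[label=(\alph*)]
\item If $\alpha\in[\frac12,1)$ and $\sigma'\ll\sigma$, then
\begin{equation}\label{eq:key-a}
F(\sigma)-F(\sigma')\leq\Delta_t(\sigma'\|\sigma)-\gamma^{-1}\Delta_t(\N(\sigma')\|\N(\sigma)).
\end{equation}
\item If $\alpha>1$ and $\sigma'\sim\sigma$, then
\begin{equation}\label{eq:key-b}
F(\sigma)-F(\sigma')\leq\Delta_t(\sigma'\|\sigma)-\gamma^{-1}\Delta_t(\N(\sigma)\|\N(\sigma')).
\end{equation}
\end{enumerate}
\end{lem}

\begin{rem}[Range of $\alpha$]
A suitable $t$ exists exactly when $\alpha\geq\frac12$, and then $t=\alpha$ is allowed. The choice $t=1$, which corresponds to Hilbert's projective metric on the states themselves, is allowed only for $\alpha\in(1,2]$. This accounts for the range of the contraction theorem in~\cite{burri2025}.
\end{rem}

\subsection{Linear convergence for \texorpdfstring{$\alpha\in(1,\infty)$}{alpha>1}}\label{ssec:above}

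If $\rho_{AB}>0$, let $r(\phi,\chi)\coloneqq\bra{\phi\otimes\chi}\rho_{AB}^\alpha\ket{\phi\otimes\chi}$ and
\begin{equation}\label{eq:kappa}
\delta\coloneqq\log\max\frac{r(\phi,\chi)\,r(\psi,\xi)}{r(\psi,\chi)\,r(\phi,\xi)},\qquad\kappa\coloneqq\tanh(\delta/4)<1,
\end{equation}
where the maximum runs over unit vectors $\phi,\psi\in A$ and $\chi,\xi\in B$. Maximizing over $\chi,\xi$ first shows that $\delta=\max_{\phi,\psi}d_H(\Phi(\proj\phi),\Phi(\proj\psi))$, so these are the constants of~\cite[Theorem~1(b)]{burri2025}. The following theorem is proved in Appendix~\ref{app:above}.

\begin{thm}[Contraction and linear convergence]\label{thm:above}
Let $\alpha>1$ and $t\in[\alpha-1,\alpha]$. Let $\theta\coloneqq\gamma\kappa$ if $\rho_{AB}>0$, and $\theta\coloneqq\gamma$ otherwise.
\begin{enumerate}[label=(\alph*)]
\item For all states $\sigma,\sigma'\sim\rho_A$ on $A$, and for all states $\sigma,\sigma'\sim\rho_B$ on $B$,
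\begin{equation}
d_t(\N(\sigma),\N(\sigma'))\leq\theta\,d_t(\sigma,\sigma').
\end{equation}
\item If $\sigma_A^{(0)}\sim\rho_A$, then for all $n\geq0$
\begin{align}
0\leq x_n-I\leq d_t(\sigma_A^{(n)},\hat\sigma)&\leq\theta^{2n}d_t(\sigma_A^{(0)},\hat\sigma),\label{eq:above}\\
d_t(\tau_B^{(n)},\hat\tau)&\leq\theta^{2n+1}d_t(\sigma_A^{(0)},\hat\sigma).
\end{align}
\end{enumerate}
\end{thm}

\begin{rem}[Comparison with the first main result of~\cite{burri2025}]
For $\alpha\in(1,2]$ and $t=1$, Theorem~\ref{thm:above} contains both parts of Theorem~1 and of Corollary~2 in~\cite{burri2025}. It also implies both parts of Corollary~3 there. With $y\coloneqq\theta^{2n}d_H(\sigma_A^{(0)},\hat\sigma)$, the bound of that corollary is $(e^{(\alpha-1)(1+\theta)y}-1)/(\alpha-1)$, which is at least our bound $y$.
\end{rem}

\begin{rem}[Stopping rule for $\alpha>1$]
By~\ref{p:tri} and~\eqref{eq:above}, $(1-\gamma^2)\,d_t(\sigma_A^{(0)},\hat\sigma)\leq d_t(\sigma_A^{(0)},\sigma_A^{(1)})$. This gives the computable bound $x_n-I\leq\gamma^{2n}d_t(\sigma_A^{(0)},\sigma_A^{(1)})/(1-\gamma^2)$. If the support of $\sigma_A^{(0)}$ is larger than that of $\rho_A$, the theorem and this bound apply from $\sigma_A^{(1)}\sim\rho_A$ onwards.
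\end{rem}

\subsection{Linear and sublinear convergence for \texorpdfstring{$\alpha\in[\frac12,1)$}{alpha in [1/2,1)}}\label{ssec:below}

The rates for this range are given by the next theorem, which is proved in Appendix~\ref{app:below}.

\begin{thm}[Convergence of objective values]\label{thm:below}
Let $\alpha\in[\frac12,1)$ and $\rho_A\ll\sigma_A^{(0)}$. Then, for all $n\geq0$,
\begin{equation}\label{eq:below}
0\leq x_n-I\leq\frac{\log(1/\lambda(\sigma_A^{(0)}))}{\sum_{k=0}^{2n}\gamma^{-k}}
\leq\min\left(\gamma^{2n},\frac1{2n+1}\right)\log\frac1{\lambda(\sigma_A^{(0)})}.
\end{equation}
\end{thm}

\begin{rem}[Stopping rule for $\alpha<1$]
For the maximally mixed initial state, the logarithm equals $\log\dim A$. A number of iterations that suffices for a given accuracy can then be fixed in advance, independently of $\rho_{AB}$.
\end{rem}

We now turn to the constants in~\eqref{eq:burri1} and~\eqref{eq:burri2}. Let $\alpha\in(\frac12,1)$, $\lambda_A\coloneqq\lambda(\tr_B[\rho_{AB}^\alpha])$ and $\lambda_B\coloneqq\lambda(\tr_A[\rho_{AB}^\alpha])$. Define states $\tilde\sigma,\bar\sigma$ and numbers $K,c_0$ by
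\begin{gather}
\tilde\sigma\propto P\sigma_A^{(0)}P,\qquad
\bar\sigma\propto\big(P(\sigma_A^{(0)})^{1-\alpha}P\big)^{\frac1{1-\alpha}},\\
K\coloneqq\max\Big(\lambda_B^{-1},\ \lambda_A^{\frac{\alpha(1-\alpha)}{1-2\alpha}}\lambda_B^{\frac{\alpha^2}{1-2\alpha}}\Big),\qquad
c_0\coloneqq2\sqrt5\,K\lambda(\tilde\sigma)^{\alpha-1}.
\end{gather}
This $c_0$ is the constant of~\cite[Theorem~4]{burri2025}. The following theorem is proved in Appendices~\ref{app:explicit} and~\ref{app:general}.

\begin{thm}[Explicit error bounds]\label{thm:explicit}
Let $\alpha\in(\frac12,1)$ and $\rho_A\ll\sigma_A^{(0)}$. Then, for all $n\geq1$,
\begin{align}
x_n-I&\leq\lambda(\tau_B^{(n-1)})^{-\alpha}\sqrt{x_{n-1}-x_n}\leq K\lambda(\bar\sigma)^{\alpha-1}\sqrt{x_{n-1}-x_n},\label{eq:explicit1}\\
x_n-I&\leq\max\left(\tfrac32c_0^2,2x_0\right)/n.\label{eq:explicit2}
\end{align}
\end{thm}

\begin{rem}[Comparison with the second main result of~\cite{burri2025}]\label{rem:correction}
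Suppose that $\sigma_A^{(0)}$ commutes with $P$. This holds if $\rho_A>0$, if $\sigma_A^{(0)}\sim\rho_A$, or if $\sigma_A^{(0)}$ is maximally mixed. Then $\bar\sigma=\tilde\sigma$, and~\eqref{eq:explicit1} gives~\eqref{eq:burri1} with $c_0/(2\sqrt5)$ in place of $c_0$.

In~\cite[Remark~4]{burri2025}, a general initial state is reduced to $\tilde\sigma$ through the identity $\N(\sigma_A^{(0)})=\N(\tilde\sigma)$. Without commutation, this identity can fail, whereas $\N(\sigma_A^{(0)})=\N(\bar\sigma)$ always holds. Appendix~\ref{app:example} shows that~\eqref{eq:burri1} itself can then fail, so a change of its constant is unavoidable.
\end{rem}

\begin{rem}[Convergence of states, uniqueness of minimizer]
Let $\alpha>\frac12$. Then $\Delta_\alpha(\hat\sigma\|\sigma_A^{(n)})\to0$, by Theorem~\ref{thm:above} if $\alpha>1$ and by~\eqref{eq:step} if $\alpha<1$. Every accumulation point $\sigma$ of $(\sigma_A^{(n)})_n$ thus satisfies $\hat\sigma^\alpha\leq\sigma^\alpha$, so it equals $\hat\sigma$ by~\ref{p:pos}. Hence $\sigma_A^{(n)}\to\hat\sigma$, and likewise $\tau_B^{(n)}\to\hat\tau$. Since the minimizer was arbitrary, it is unique. For $\alpha<1$, the bound~\eqref{eq:spectrum} also shows that $\hat\tau\sim\rho_B$, and therefore $\hat\sigma\sim\rho_A$.
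\end{rem}

\section{Conclusion}\label{sec:conclusion}

One operator inequality, Lemma~\ref{lem:key}, accounts for the convergence of alternating minimization on both sides of $\alpha=1$. In finite dimensions, and for every initial state with $\rho_A\ll\sigma_A^{(0)}$, it shows that the error $x_n-I$ is
\begin{itemize}
\item $\mathcal{O}(|1-\frac1\alpha|^{2n})$ for $\alpha\in(\frac12,1)\cup(1,\infty)$, and
\item $\mathcal{O}(1/n)$ for $\alpha\in[\frac12,1)$, with a constant that depends only on the initial state.
\end{itemize}
The first item answers the question of~\cite{burri2025} about linear convergence beyond $(1,2]$. The threshold $\frac12$ cannot be lowered, since for $\alpha<\frac12$ the iteration can stay at a non-optimal fixed point~\cite[Remark~3]{burri2025}. Our argument depends on the explicit update~\eqref{eq:NF}, so it does not directly apply to the sandwiched R\'enyi divergence.

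\appendix

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

\begin{proof}
By symmetry, we may take $\sigma,\sigma'$ on $A$. Let $s\coloneqq|1-\alpha|=\alpha\gamma$, $c\coloneqq\Delta_t(\sigma'\|\sigma)$ and $c'\coloneqq c-F(\sigma)+F(\sigma')$. Since $s\leq t$, \ref{p:mono} gives
\begin{equation}\label{eq:start}
(\sigma')^s\leq e^{sc}\sigma^s.
\end{equation}
If $\alpha<1$, apply $\Phi$ to~\eqref{eq:start}. If $\alpha>1$, apply $\Phi$ to the inverted inequality $\sigma^{-s}\leq e^{sc}(\sigma')^{-s}$. By~\eqref{eq:NF}, the results are
\begin{equation}
\N(\sigma')^\alpha\leq e^{\alpha\gamma c'}\N(\sigma)^\alpha\quad(\alpha<1),\qquad
\N(\sigma)^\alpha\leq e^{\alpha\gamma c'}\N(\sigma')^\alpha\quad(\alpha>1).
\end{equation}
Since $t\leq\alpha$, \ref{p:mono} now gives $\Delta_t(\N(\sigma')\|\N(\sigma))\leq\gamma c'$ in the first case and $\Delta_t(\N(\sigma)\|\N(\sigma'))\leq\gamma c'$ in the second. These are~\eqref{eq:key-a} and~\eqref{eq:key-b}.
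\end{proof}

\section{Proofs for Section~\ref{ssec:above}}

\subsection{Proof of Theorem~\ref{thm:above}}\label{app:above}

\begin{proof}
(a) Add~\eqref{eq:key-b} to the same inequality with $\sigma$ and $\sigma'$ exchanged. The values of $F$ cancel, which leaves the claim with the coefficient $\gamma$. If $\rho_{AB}>0$, then for states on $A$
\begin{equation}
d_t(\N(\sigma),\N(\sigma'))
\leq\tfrac1\alpha\,d_H\big(\Phi(\sigma^{1-\alpha}),\Phi((\sigma')^{1-\alpha})\big)
\leq\tfrac\kappa\alpha\,d_H\big(\sigma^{1-\alpha},(\sigma')^{1-\alpha}\big)
\leq\gamma\kappa\,d_t(\sigma,\sigma').
\end{equation}
The outer inequalities use~\ref{p:mono} and the invariance of $d_H$ under rescaling and inversion. The middle one is Lemma~\ref{lem:birkhoff} below. The same argument applies on $B$, because~\eqref{eq:kappa} is symmetric in the two systems.

(b) The bounds on $d_t$ follow by iterating~(a) and using~\eqref{eq:fixed}. By~\eqref{eq:key-b} and~\ref{p:pos},
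\[
x_n-I=F(\sigma_A^{(n)})-F(\hat\sigma)\leq\Delta_t(\hat\sigma\|\sigma_A^{(n)})\leq d_t(\sigma_A^{(n)},\hat\sigma).\qedhere
\]
\end{proof}

\subsection{Lemma for the factor \texorpdfstring{$\kappa$}{kappa}}

As in~\cite{burri2025}, the factor $\kappa$ comes from Birkhoff's contraction theorem~\cite{birkhoff1957,lemmens2012}. We include a version of the classical argument for completeness. It is used nowhere else.

\begin{lem}[Birkhoff]\label{lem:birkhoff}
If $\rho_{AB}>0$, then $d_H(\Phi(X),\Phi(Y))\leq\kappa\,d_H(X,Y)$ for all $X,Y>0$.
\end{lem}

\begin{proof}
Let $d\coloneqq d_H(X,Y)$. We may assume that $d>0$ and, after rescaling, that $Y\leq X\leq e^dY$. Then $U\coloneqq X-Y$ and $V\coloneqq e^dY-X$ are nonzero and positive semidefinite. For a unit vector $\chi\in B$, let $z_\chi\coloneqq\log(\bra\chi\Phi(U)\ket\chi/\bra\chi\Phi(V)\ket\chi)$. Expanding $U$ and $V$ in their eigenbases and using~\eqref{eq:kappa} termwise gives $z_\chi-z_\xi\leq\delta$ for all $\chi,\xi$. Since $(e^d-1)X=e^dU+V$ and $(e^d-1)Y=U+V$,
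\begin{equation}\label{eq:birkhoff}
\log\frac{\bra\chi\Phi(X)\ket\chi}{\bra\chi\Phi(Y)\ket\chi}
=\log\frac{e^{d+z_\chi}+1}{e^{z_\chi}+1}
=\int_0^d\ell(y+z_\chi)\,\mathrm{d}y,\qquad\ell(y)\coloneqq\frac{1+\tanh(y/2)}2.
\end{equation}
The derivative $\ell'(y)$ is positive, even, and decreasing in $|y|$. So $\ell$ grows by at most $\ell(\delta/2)-\ell(-\delta/2)=\kappa$ on any interval of length $\delta$. Hence the maximum and the minimum of~\eqref{eq:birkhoff} over $\chi$ differ by at most $\kappa d$. Their difference is $d_H(\Phi(X),\Phi(Y))$.
\end{proof}

\section{Proofs for Section~\ref{ssec:below}}

\subsection{Proof of Theorem~\ref{thm:below}}\label{app:below}

\begin{proof}
Let $u_k\coloneqq\Delta_\alpha(\hat\sigma\|\omega_k)$ for even $k$ and $u_k\coloneqq\Delta_\alpha(\hat\tau\|\omega_k)$ for odd $k$. These numbers are defined because $\hat\sigma\ll\rho_A\ll\sigma_A^{(n)}$ and $\hat\tau\ll\rho_B\ll\tau_B^{(n)}$. By~\eqref{eq:key-a} and~\eqref{eq:fixed},
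\begin{equation}\label{eq:step}
0\leq g_k\leq u_k-\gamma^{-1}u_{k+1}.
\end{equation}
Therefore,
\begin{equation}\label{eq:telescope}
g_{2n}\sum_{k=0}^{2n}\gamma^{-k}
\leq\sum_{k=0}^{2n}\gamma^{-k}g_k
\leq u_0-\gamma^{-2n-1}u_{2n+1}
\leq\log\frac1{\lambda(\sigma_A^{(0)})}.
\end{equation}
The first inequality uses~\eqref{eq:descent}, the second uses~\eqref{eq:step}, and the third uses~\ref{p:pos} and~\ref{p:up}. As $\gamma\leq1$, the sum on the left is at least $\max(\gamma^{-2n},2n+1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:explicit}}\label{app:explicit}

For~\eqref{eq:explicit1}, we need a Pinsker-type bound in the Hilbert--Schmidt norm. It follows by the method of Klein's inequality. (The inequality of~\cite{carlen2017} concerns the larger Schatten $\frac1\alpha$-norm.)

\begin{lem}\label{lem:klein}
For $\alpha\in[\frac12,1)$ and all states $\tau,\tau'$, we have $\|(\tau')^\alpha-\tau^\alpha\|_2^2\leq2\alpha D_\alpha(\tau'\|\tau)$.
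\end{lem}

\begin{proof}
The function $y\mapsto\alpha y^{1/\alpha}$ has second derivative $\gamma y^{\gamma-1}\geq\gamma$ on $(0,1]$. Expanding it at $q^\alpha$ and evaluating at $p^\alpha$ gives, for $p,q\in[0,1]$,
\[
\tfrac\gamma2(p^\alpha-q^\alpha)^2\leq\alpha p+(1-\alpha)q-p^\alpha q^{1-\alpha}.
\]
Write $\tau'=\sum_ip_i\proj{\phi_i}$ and $\tau=\sum_jq_j\proj{\psi_j}$ in orthonormal eigenbases. Insert $(p_i,q_j)$, multiply by $|\langle\phi_i|\psi_j\rangle|^2$, and sum over $i,j$. This gives
\[
\tfrac\gamma2\|(\tau')^\alpha-\tau^\alpha\|_2^2\leq1-\tr[(\tau')^\alpha\tau^{1-\alpha}]\leq(1-\alpha)D_\alpha(\tau'\|\tau),
\]
where the last step is $1-y\leq-\log y$.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:explicit1}]
Let $\tau\coloneqq\omega_{2n-1}=\tau_B^{(n-1)}$, $\tau'\coloneqq\omega_{2n+1}$ and $h\coloneqq\lambda(\tau)^{-\alpha}\|(\tau')^\alpha-\tau^\alpha\|_2$. Since $\tau\sim\tau'$, we have $(\tau')^\alpha\leq(1+h)\tau^\alpha$, and so $\Delta_\alpha(\tau'\|\tau)\leq h/\alpha$. Thus,
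\begin{align}
2g_{2n}&\leq g_{2n-1}+g_{2n}\leq u_{2n-1}-u_{2n+1}\label{eq:post1}\\
&\leq\Delta_\alpha(\tau'\|\tau)\leq h/\alpha\label{eq:post2}\\
&\leq2\lambda(\tau)^{-\alpha}\sqrt{D_\alpha(\tau'\|\tau)}\label{eq:post3}\\
&\leq2\lambda(\tau)^{-\alpha}\sqrt{x_{n-1}-x_n}.\label{eq:post4}
\end{align}
Line~\eqref{eq:post1} uses~\eqref{eq:descent} and $g_k\leq u_k-u_{k+1}$, which follows from~\eqref{eq:step}. Line~\eqref{eq:post2} uses~\ref{p:tri}. Line~\eqref{eq:post3} uses Lemma~\ref{lem:klein} and $\alpha\geq\frac12$. Line~\eqref{eq:post4} holds because $D_\alpha(\tau'\|\tau)=g_{2n-1}-g_{2n}\leq g_{2n-2}-g_{2n}$ by~\eqref{eq:descent}. This proves the first inequality in~\eqref{eq:explicit1}.

For the second, we use a shortened form of the spectral recursion in~\cite{burri2025}. If $\rho_A\ll\sigma$, then~\eqref{eq:NF} and $F\geq0$ give $\N(\sigma)^\alpha\geq\Phi(\sigma^{1-\alpha})\geq\lambda(\sigma)^{1-\alpha}\Phi(P)$. Hence $\lambda(\N(\sigma))^\alpha\geq\lambda_B\lambda(\sigma)^{1-\alpha}$, and likewise with $A$ and $B$ exchanged. Also, $\tau_B^{(0)}=\N(\bar\sigma)$ because $\Phi(X)=\Phi(PXP)$. With $b_n\coloneqq\lambda(\tau_B^{(n)})^\alpha$ and $b\coloneqq(\lambda_B\lambda_A^\gamma)^{1/(1-\gamma^2)}$, we obtain
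\begin{equation}\label{eq:recursion}
b_0\geq\lambda_B\lambda(\bar\sigma)^{1-\alpha},\qquad
b_{n+1}\geq\lambda_B(\lambda_Ab_n^\gamma)^\gamma=b^{1-\gamma^2}b_n^{\gamma^2}\geq\min(b,b_n).
\end{equation}
Since $1-\gamma^2=(2\alpha-1)/\alpha^2$, we have $K=\max(\lambda_B^{-1},b^{-1})$. Therefore, for all $n\geq0$,
\begin{equation}\label{eq:spectrum}
\lambda(\tau_B^{(n)})^{-\alpha}\leq\max(b_0^{-1},b^{-1})\leq K\lambda(\bar\sigma)^{\alpha-1},
\end{equation}
which proves the second inequality.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:explicit2}]
Let $\mu\coloneqq\lambda(\tilde\sigma)$. By~\eqref{eq:recursion}, $1\geq b_n\geq b^{1-\gamma^{2n}}b_0^{\gamma^{2n}}\to b$. Hence $K\geq1$ and $c_0\geq4\mu^{\alpha-1}\geq4$. As $\gamma\leq2(1-\alpha)$, it follows that
\begin{equation}\label{eq:c0}
2\gamma\log(1/\mu)\leq4\log(\mu^{\alpha-1})\leq c_0.
\end{equation}
Suppose that $\sigma_A^{(0)}$ commutes with $P$. Starting from $\tilde\sigma=\bar\sigma$ produces the same $x_n$ for $n\geq1$. Theorem~\ref{thm:below} and $\sum_{k=0}^{2n}\gamma^{-k}\geq2n/\gamma$ then give $n(x_n-I)\leq\frac\gamma2\log(1/\mu)\leq c_0\leq\frac32c_0^2$. The remaining initial states are treated in Appendix~\ref{app:general}.
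\end{proof}

\section{Initial states that do not commute with \texorpdfstring{$P$}{P}}

\subsection{Proof of~(\ref{eq:explicit2}) in the general case}\label{app:general}

\begin{proof}
Let $w\coloneqq\tr[P\omega_0]$ and $\mu\coloneqq\lambda(\tilde\sigma)$. Write $\omega_2=\sum_ip_i\proj{\phi_i}$ in an orthonormal eigenbasis of its support, which is the range of $P$. The scalar Jensen and H\"older inequalities give
\[
\tr[\omega_2^\alpha\omega_0^{1-\alpha}]\leq\sum_ip_i^\alpha\bra{\phi_i}\omega_0\ket{\phi_i}^{1-\alpha}\leq w^{1-\alpha}.
\]
By~\eqref{eq:descent}, this implies $\log(1/w)\leq D_\alpha(\omega_2\|\omega_0)\leq x_0$.

Next, $P\omega_0^{1-\alpha}P\geq P\omega_0P\geq w\mu P\geq w\mu\,\hat\sigma^{1-\alpha}$. Applying $\Phi$ and using~\eqref{eq:NF} with $x_0\geq I$ gives $\omega_1^\alpha\geq w\mu\,\hat\tau^\alpha$. Hence $u_1\leq\frac1\alpha\log\frac1{w\mu}\leq2x_0+2\log(1/\mu)$.

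Summing~\eqref{eq:step} as in~\eqref{eq:telescope}, but from $k=1$, gives $g_{2n}\sum_{k=0}^{2n-1}\gamma^{-k}\leq u_1$. This sum is at least $2n$ and at least $n/\gamma$. With~\eqref{eq:c0} and $c_0\geq4$, we conclude that
\[
n(x_n-I)\leq x_0+2\gamma\log(1/\mu)\leq x_0+c_0\leq\max\left(\tfrac32c_0^2,2x_0\right).\qedhere
\]
\end{proof}

\subsection{Example for Remark~\ref{rem:correction}}\label{app:example}

Let $\alpha\in(\frac12,1)$, $A=\mathbb{C}^3$, $B=\mathbb{C}^2$ and $\rho_{AB}=\frac12(\proj{00}+\proj{11})$. For $\varepsilon\in(0,1)$, let $\sigma_A^{(0)}$ be proportional to
\[
S\coloneqq\varepsilon\proj0+\proj v+\eta\,1_A,\qquad
\ket v\coloneqq\sqrt\varepsilon\,\ket1+\sqrt{1-\varepsilon}\,\ket2,\qquad
\eta\coloneqq\varepsilon^{1/(1-\alpha)}.
\]
Then $S>0$ and $PSP=(\varepsilon+\eta)P$. So $\tilde\sigma=P/2$, and $c_0$ does not depend on $\varepsilon$. On the other hand,
\[
\bra0S^{1-\alpha}\ket0\geq\varepsilon^{1-\alpha},\qquad
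\bra1S^{1-\alpha}\ket1=\varepsilon(1+\eta)^{1-\alpha}+(1-\varepsilon)\eta^{1-\alpha}\leq3\varepsilon.
\]
Every $\omega_k$ with $k\geq1$ is a mixture of $\proj0$ and $\proj1$. The ratio of the second weight to the first is at most $3^{1/\alpha}\varepsilon$ for $k=1$, and each further step raises it to the power $\gamma$. Thus, for each fixed $k\geq1$, we have $\omega_k\to\proj0$ as $\varepsilon\to0$. Both $x_1$ and $x_2$ therefore tend to $\frac\alpha{1-\alpha}\log2$, whereas
\[
I\leq D_\alpha(\rho_{AB}\|\rho_A\otimes\rho_B)=\log2<\tfrac\alpha{1-\alpha}\log2.
\]
For $n=2$, the right side of~\eqref{eq:burri1} tends to zero and the left side has a positive limit. Hence~\eqref{eq:burri1} fails for small $\varepsilon$.

\begin{thebibliography}{99}

\bibitem{burri2024}
L.~Burri. Doubly minimized Petz R\'enyi mutual information: Properties and operational interpretation from direct exponent. arXiv:2406.01699, 2024.

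\bibitem{tomamichel2018}
M.~Tomamichel and M.~Hayashi. Operational interpretation of R\'enyi information measures via composite hypothesis testing against product and Markov distributions. \emph{IEEE Trans. Inf. Theory}, 64(2):1064--1082, 2018.

\bibitem{lapidoth2019}
A.~Lapidoth and C.~Pfister. Two measures of dependence. \emph{Entropy}, 21:778, 2019.

\bibitem{gupta2014}
M.~K. Gupta and M.~M. Wilde. Multiplicativity of completely bounded $p$-norms implies a strong converse for entanglement-assisted capacity. \emph{Commun. Math. Phys.}, 334(2):867--887, 2015.

\bibitem{hayashi2016}
M.~Hayashi and M.~Tomamichel. Correlation detection and an operational interpretation of the R\'enyi mutual information. \emph{J. Math. Phys.}, 57:102201, 2016.

\bibitem{kamatsuka2024}
A.~Kamatsuka, K.~Kazama, and T.~Yoshida. Alternating optimization approach for computing $\alpha$-mutual information and $\alpha$-capacity. arXiv:2404.10950, 2024.

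\bibitem{tsai2024}
C.-E. Tsai, G.-R. Wang, H.-C. Cheng, and Y.-H. Li. Linear convergence in Hilbert's projective metric for computing Augustin information and a R\'enyi information measure. arXiv:2409.02640, 2024.

\bibitem{burri2025}
L.~Burri. Alternating minimization for computing doubly minimized Petz R\'enyi mutual information. arXiv:2507.05205, 2025.

\bibitem{carlen2017}
E.~A. Carlen. A remainder term for H\"older's inequality for matrices and quantum entropy inequalities. \emph{Arch. Math.}, 109:365--371, 2017.

\bibitem{chu2025}
C.-N. Chu, W.-F. Tseng, and Y.-H. Li. A linearly convergent algorithm for Petz-Augustin means with applications to computing Petz-Augustin capacity and equilibrium prices in Fisher markets. arXiv:2502.06399, 2025.

\bibitem{boyd1974}
D.~W. Boyd. The power method for $\ell^p$ norms. \emph{Linear Algebra Appl.}, 9:95--101, 1974.

\bibitem{gautier2021}
A.~Gautier, M.~Hein, and F.~Tudisco. The global convergence of the nonlinear power method for mixed-subordinate matrix norms. \emph{J. Sci. Comput.}, 88:21, 2021. See also arXiv:2002.02447.

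\bibitem{shahverdi2022}
M.~ShahverdiKondori and S.~O. Chan. Computing mixed Schatten norm of completely positive maps. arXiv:2209.07504, 2022.

\bibitem{arimoto1972}
S.~Arimoto. An algorithm for computing the capacity of arbitrary discrete memoryless channels. \emph{IEEE Trans. Inf. Theory}, 18(1):14--20, 1972.

\bibitem{csiszar1984}
I.~Csisz\'ar and G.~Tusn\'ady. Information geometry and alternating minimization procedures. \emph{Statistics \& Decisions}, Supplement 1:205--237, 1984.

\bibitem{chu2026}
C.-N. Chu and Y.-H. Li. Multiplicative gradient method for log-homogeneous optimization: A unified mirror-descent framework. arXiv:2610.16335, 2026.

\bibitem{bhatia1997}
R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{datta2009}
N.~Datta. Min- and max-relative entropies and a new entanglement monotone. \emph{IEEE Trans. Inf. Theory}, 55(6):2816--2826, 2009.

\bibitem{birkhoff1957}
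G.~Birkhoff. Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.}, 85(1):219--227, 1957.

\bibitem{lemmens2012}
B.~Lemmens and R.~Nussbaum. \emph{Nonlinear Perron--Frobenius Theory}. Cambridge University Press, 2012.

\end{thebibliography}

\end{document}
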